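# A Short Proof of the Asymptotic Normality of Density Derivative Estimators for Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Van Zanten's central limit theorem for kernel estimators of the derivatives of the invariant density of a stationary scalar diffusion. The smoothness and bandwidth assumptions are those of the original theorem. Of its two integrability conditions, the one on the invariant distribution function is kept and the moment condition is dropped. A single bound, obtained from Itô's formula, controls both the error of the martingale approximation and the quadratic variation. No local time, uniform limit theorem or ergodic theorem is used.

*Mathematics Subject Classification:* 60J60, 62G20.
*Keywords and Phrases:* Ergodic diffusions, kernel estimators, density derivatives, asymptotic normality.

## 1 Introduction

Let $X$ be a stationary solution of the stochastic differential equation

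$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

driven by a Brownian motion $W$, and let $f$ be its invariant density. Given the path up to time $t$, a kernel $K$ and a bandwidth $h>0$, one estimates the $m$-th derivative of $f$ by

$$\hat f^{(m)}_{t,h}(x)=\frac1{th^{m+1}}\int_0^tK^{(m)}\Big(\frac{x-X_s}{h}\Big)\,ds. \tag{1.2}$$

The cases $m=0,1$ go back to Banon (1978). For $m\ge1$, Van Zanten (2000b, theorem 3.1) proved that the error is asymptotically normal at the rate $(th_t^{2m-1})^{1/2}$, with independent limits at distinct points. His theorem assumes smoothness of $f$ and $K$, two integrability conditions $C_1$ and $C_2$, and $th_t^{2m+3}\to0$. There is no lower bound on the bandwidth, so a proof has to control time averages of arbitrarily sharp peaks.

The original proof has two parts. The first solves the Poisson equation for the centered kernel and expands the estimator into $m$ stochastic integrals and three remainders, each with its own estimate. The second finds the limit of the quadratic variations through local time. It rests on a separate theorem about uniform convergence of the empirical density (Van Zanten (2000a)), which is where the moment condition $C_1$ enters.

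Later work offers other tools for these steps. Van der Vaart and Van Zanten (2005, theorem 2.1) prove a uniform central limit theorem for local time under $C_2$, by majorizing measures. This deeper result could be used to remove $C_1$, and it yields a bound like our lemma 4.1. Löcherbach, Loukianova and Loukianov (2011) bound the deviations of the time average of a compactly supported function in terms of its $L^1$-norm, using regeneration, local time and moments of hitting times. Aeckerle-Willems and Strauch (2021) split integrals with respect to $X$ into an empirical process and a martingale, much as in (4.6) below, and control the quadratic variation through the supremum of local time.

The point of this note is that the whole theorem follows from one elementary estimate: under $C_2$, the time average of a continuous function supported in a fixed compact interval differs from its mean by $O_P(t^{-1/2})$ times its $L^1$-norm. We apply Itô's formula to a function chosen to produce just one stochastic integral, whose integrand is a kernel normalized in $L^2$. Such a kernel has $L^1$-norm of order $\sqrt{h_t}$, so the estimate makes the remainder negligible. Its square has bounded $L^1$-norm, so the same estimate gives the limit of the quadratic variation, however fast $h_t$ tends to zero. Neither the expansion nor the theory of local time is needed.

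The ingredients are classical. Martingale approximation through the Poisson equation is due to Gordin and Lifšic (1978) and Bhattacharya (1982). The identity (4.1), the bias calculation and the appeal to the martingale central limit theorem also occur in Van Zanten (2000b). The simplification lies in the choice of the function in (4.1) and in the double use of the $L^1$-bound, which we prove directly.

Section 2 describes the model. Section 3 states the theorem and derives its consequence for drift estimation, and section 4 contains the proof.

## 2 Model assumptions

The coefficients $b$ and $\sigma$ are continuous on an open interval $(l,r)$, bounded or not, and $\sigma>0$ there. For a fixed $x_0\in(l,r)$, we suppose that a constant $D\in(0,\infty)$ makes

$$f(x)=\frac1{D\sigma^2(x)}\exp\Big[2\int_{x_0}^x\frac{b(y)}{\sigma^2(y)}\,dy\Big]$$

a probability density on $(l,r)$. The corresponding measure is $\mu$ and its distribution function is $F$. Note that $\sigma^2f$ is positive and continuously differentiable, with

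$$(\sigma^2f)'=2bf. \tag{2.1}$$

All we require of $X$ is that it solves (1.1), stays in $(l,r)$, and that $X_t$ has law $\mu$ for every $t\ge 0$. The stationary ergodic solution considered by Van Zanten (2000b) has these properties.

## 3 Main results

We use the following integrability condition, under its original name:

$$C_2:\qquad \int\Big[\frac{F(1-F)}{\sigma f}\Big]^2d\mu<\infty.$$

The kernel $K$ is always a compactly supported, symmetric probability density, and the bandwidths $h_t>0$ are nonrandom. Limits are taken as $t\to\infty$, and $\rightsquigarrow$ denotes weak convergence.

**Theorem 3.1.** *Let $m\ge1$ be an integer. Assume $C_2$, $f\in C^{m+2}(l,r)$, $K\in C^m(\mathbb R)$ and $th_t^{2m+3}\to0$. If $x_1,\dots,x_d\in(l,r)$ are distinct, then*

$$\sqrt{th_t^{2m-1}}\,\Big(\hat f^{(m)}_{t,h_t}(x_i)-f^{(m)}(x_i)\Big)_{i=1}^d\rightsquigarrow N_d(0,\Sigma),$$

*where $\Sigma$ is diagonal with entries*

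$$\Sigma_i=4\,\frac{f(x_i)}{\sigma^2(x_i)}\int_{\mathbb R}\big[K^{(m-1)}(w)\big]^2\,dw.$$

This is theorem 3.1 of Van Zanten (2000b) without his condition $C_1$, which asks that $\sigma^2$, $|b|^{1+\varepsilon}$ and $|x|^{1+\varepsilon}$ be $\mu$-integrable for some $\varepsilon>0$.

The application to drift estimation carries over. If $f$ is continuously differentiable, then so is $\sigma$, and (2.1) reads $b=\frac12\sigma^2f'/f+\sigma\sigma'$. For known $\sigma$, the estimator of Banon (1978) is

$$\hat b_{t,h}=\tfrac12\sigma^2\,\hat f^{(1)}_{t,h}\big/\hat f^{(0)}_{t,h}+\sigma\sigma',$$

which we set to zero where the denominator vanishes. Van Zanten (2000b, corollary 3.2) obtained the next result under the additional conditions $C_1$, $th_t\to\infty$ and $th_t^4\to0$.

**Corollary 3.2.** *Assume $C_2$, $f\in C^3(l,r)$, $K\in C^1(\mathbb R)$ and $th_t^5\to0$. If $x_1,\dots,x_d\in(l,r)$ are distinct, then*

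$$\sqrt{th_t}\,\big(\hat b_{t,h_t}(x_i)-b(x_i)\big)_{i=1}^d\rightsquigarrow N_d(0,\Gamma),$$

*where $\Gamma$ is diagonal with entries $\Gamma_i=\dfrac{\sigma^2(x_i)}{f(x_i)}\displaystyle\int_{\mathbb R}K^2(w)\,dw$.*

*Proof.* Write $\hat f=\hat f^{(0)}_{t,h_t}$. Lemma 4.1 below, applied to $h_t^{-1}K((x_i-\cdot)/h_t)$, and the bias formula (4.3) give $\hat f(x_i)-f(x_i)=O_P(t^{-1/2})+O(h_t^2)$. This difference tends to zero in probability, and it still does after multiplication by $\sqrt{th_t}$. Where $\hat f>0$ we have

$$\hat b_{t,h_t}-b=\frac{\sigma^2}{2\hat f}\Big[\big(\hat f^{(1)}_{t,h_t}-f'\big)-\frac{f'}{f}\big(\hat f-f\big)\Big].$$

Now apply theorem 3.1 with $m=1$ and Slutsky's lemma. □

## 4 Proof of the main theorem

We prove the $L^1$-bound in section 4.1 and deduce the theorem in section 4.2. We write

$$\mu(\phi)=\int\phi\,d\mu,\qquad \mathbb G_t(\phi)=\frac1{\sqrt t}\int_0^t\big[\phi(X_s)-\mu(\phi)\big]\,ds.$$

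Besides Itô's formula and isometry, we use the textbook central limit theorem for stochastic integrals (see Kutoyants (2004), chapter 1). If $H^t$ is a bounded, progressively measurable process for each $t$, and $\tau^2$ is a constant, then

$$\frac1t\int_0^t(H^t_s)^2\,ds\xrightarrow{\ P\ }\tau^2\quad\text{implies}\quad\frac1{\sqrt t}\int_0^tH^t_s\,dW_s\rightsquigarrow N(0,\tau^2).$$

The bound on $H^t$ may depend on $t$.

### 4.1 Step one

Let $v\in C^1(l,r)$ and let $u$ be a primitive of $2v/(\sigma^2f)$. Then $u\in C^2(l,r)$, and (2.1) gives

$$\tfrac12\sigma^2u''+bu'=\frac{(\sigma^2fu')'}{2f}=\frac{v'}f.$$

Itô's formula for $u(X)$ therefore reads

$$\int_0^t\frac{v'}{f}(X_s)\,ds=\int_{X_0}^{X_t}\frac{2v}{\sigma^2f}(y)\,dy-\int_0^t\frac{2v}{\sigma f}(X_s)\,dW_s. \tag{4.1}$$

**Lemma 4.1.** *Assume $C_2$. Let $\phi_t$ be nonrandom continuous functions that vanish outside a fixed compact interval $[\alpha,\beta]\subset(l,r)$. Then*

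$$\mathbb G_t(\phi_t)=O_P\big(\mu(|\phi_t|)\big).$$

*Proof.* By homogeneity we may suppose that $\mu(|\phi_t|)=1$. Apply (4.1) to

$$v_t(y)=\int_l^y\big[\phi_t-\mu(\phi_t)\big]\,d\mu=\int\phi_t(z)\big[1_{\{z\le y\}}-F(y)\big]\,\mu(dz).$$

Since $v_t'/f=\phi_t-\mu(\phi_t)$, the left side of (4.1) is $\sqrt t\,\mathbb G_t(\phi_t)$. The second expression for $v_t$ shows that $|v_t|\le1$ everywhere, that $|v_t|\le F$ on $(l,\alpha)$ and that $|v_t|\le1-F$ on $(\beta,r)$. Hence

$$|v_t|\le c\,F(1-F),\qquad c=\frac1{F(\alpha)(1-F(\beta))}. \tag{4.2}$$

Every $X_s$ has law $\mu$. So by (4.2), $C_2$ and the Itô isometry, the stochastic integral in (4.1) has second moment

$$4t\int\Big[\frac{v_t}{\sigma f}\Big]^2d\mu\le4c^2t\int\Big[\frac{F(1-F)}{\sigma f}\Big]^2d\mu=O(t).$$

Since $|v_t|\le1$, the other term on the right of (4.1) is bounded in absolute value by $|U(X_t)|+|U(X_0)|$, where $U$ is a fixed primitive of $2/(\sigma^2f)$. This is $O_P(1)$, because the law of $U(X_t)$ does not depend on $t$. Dividing by $\sqrt t$ gives the result. □

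### 4.2 Step two

*Proof of theorem 3.1.* Write $h=h_t$, and note that the bandwidth condition forces $h\to0$. For $0\le j\le m$, fixed $x\in(l,r)$ and small $h$, integration by parts, Taylor's formula and the symmetry of $K$ give

$$E\hat f^{(j)}_{t,h}(x)=h^{-j}\!\int K^{(j)}(w)f(x-hw)\,dw=\int K(w)f^{(j)}(x-hw)\,dw=f^{(j)}(x)+O(h^2). \tag{4.3}$$

The normalized bias in the theorem is thus $O(\sqrt{th^{2m+3}})$, which tends to zero. By the Cramér–Wold device, it remains to show for each $a\in\mathbb R^d$ that

$$Z_t=\sqrt{th^{2m-1}}\sum_{i=1}^da_i\Big[\hat f^{(m)}_{t,h}(x_i)-E\hat f^{(m)}_{t,h}(x_i)\Big]\rightsquigarrow N(0,a^\top\Sigma a).$$

By (1.2) we have $Z_t=-\mathbb G_t(g_t')$, where $g_t$ is the $C^1$ function

$$g_t(y)=\frac1{\sqrt h}\sum_{i=1}^da_iK^{(m-1)}\Big(\frac{x_i-y}h\Big). \tag{4.4}$$

For large $t$ the summands have disjoint supports, contained in a fixed compact subinterval of $(l,r)$. So for every continuous function $\rho$ on $(l,r)$, the substitutions $y=x_i-hw$ show that

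$$\int|g_t\rho|\,dy=O(\sqrt h),\qquad\int g_t^2\rho\,dy\to\sum_{i=1}^da_i^2\rho(x_i)\int\big[K^{(m-1)}(w)\big]^2dw. \tag{4.5}$$

Now take $v=fg_t$ in (4.1). The function $v'/f=g_t'+g_tf'/f$ has $\mu$-mean $\int v'\,dy=0$, so the left side of (4.1) is $\sqrt t\,[\mathbb G_t(g_t')+\mathbb G_t(g_tf'/f)]$. Rearranging,

$$Z_t=\frac1{\sqrt t}\int_0^t\frac{2g_t}{\sigma}(X_s)\,dW_s+\mathbb G_t\Big(\frac{g_tf'}f\Big)-\frac1{\sqrt t}\int_{X_0}^{X_t}\frac{2g_t}{\sigma^2}(y)\,dy. \tag{4.6}$$

By the first part of (4.5), the last term is $O(\sqrt{h/t})$. By the same bound and lemma 4.1, the middle term is $O_P(\sqrt h)$.

For the stochastic integral, put $q_t=4g_t^2/\sigma^2\ge0$. The second part of (4.5), with $\rho=4f/\sigma^2$, gives $\mu(|q_t|)=\mu(q_t)\to a^\top\Sigma a$. A second application of lemma 4.1 then gives $\mathbb G_t(q_t)=O_P(1)$, so that

$$\frac1t\int_0^tq_t(X_s)\,ds=\mu(q_t)+\frac{\mathbb G_t(q_t)}{\sqrt t}\xrightarrow{\ P\ }a^\top\Sigma a.$$

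By the central limit theorem for stochastic integrals, the first term in (4.6) converges weakly to $N(0,a^\top\Sigma a)$. Hence so does $Z_t$. □

## References

Aeckerle-Willems, C. and Strauch, C. (2021). Concentration of scalar ergodic diffusions and some statistical implications. *Ann. Inst. Henri Poincaré Probab. Stat.* **57**. arXiv:1807.11331.

Banon, G. (1978). Nonparametric identification for diffusion processes. *SIAM J. Control Optim.* **16**, 380–395.

Bhattacharya, R.N. (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* **60**, 185–201.

Gordin, M.I. and Lifšic, B.A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* **19**, 392–394.

Kutoyants, Yu.A. (2004). *Statistical inference for ergodic diffusion processes.* Springer.

Löcherbach, E., Loukianova, D. and Loukianov, O. (2011). Polynomial bounds in the ergodic theorem for one-dimensional diffusions and integrability of hitting times. *Ann. Inst. Henri Poincaré Probab. Stat.* **47**. arXiv:0903.2405.

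Van der Vaart, A.W. and Van Zanten, J.H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions. *Ann. Probab.* **33**, 1422–1451.

Van Zanten, J.H. (2000a). On the uniform convergence of the empirical density of an ergodic diffusion. *Stat. Inference Stoch. Process.* **3**, 251–262.

Van Zanten, J.H. (2000b). Rates of convergence and asymptotic normality of curve estimators for ergodic diffusion processes. CWI report PNA-R0011, CWI Amsterdam.
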